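# A Short Proof of the Lipschitz Bound for Normalized Attention with Application to LipschitzNorm

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing attention scores by a suitable scalar makes an attention layer Lipschitz continuous. For $n$ inputs, $m$ outputs and scores of scale $\alpha$, Dasoulas, Scaman and Virmaux (2021) give the bound $e^\alpha\sqrt{m/n}+\alpha\sqrt8$. We prove their theorem in a few lines, under the same assumptions and with $2\alpha$ in place of $\alpha\sqrt8$. The proof differentiates the equation that defines a weighted mean and applies Jensen's inequality once. It needs no auxiliary lemma and no softmax Jacobian, and it removes an incorrect step from the original argument. We also show that the coefficient $2$ is optimal, and we recover the guarantees of LipschitzNorm for Lipschitz, linear and quadratic scores with smaller constants.

## 1. Introduction

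An attention layer returns weighted averages of its inputs, with weights that themselves depend on the inputs. This dependence can amplify perturbations without limit: dot-product self-attention has no global Lipschitz constant (Kim et al., 2021). Dasoulas et al. (2021) proposed to divide all scores by one input-dependent scalar. Their main result (Theorem 2 of that paper) gives three conditions on the scalar under which the layer is Lipschitz. Their guarantees for the *LipschitzNorm* layer are deduced from it.

The original proof splits the derivative of the layer into two matrices and devotes a separate estimate to each. The second estimate requires a long index computation with the softmax Jacobian, and one of its steps is false as written.

In this work, we observe that the derivative of each output is again an average under the attention weights. A single use of convexity then bounds the whole derivative, and the variance of the inputs supplies the best coefficient.

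Sec. 2 reviews earlier arguments and Sec. 3 fixes the notation. Sec. 4 states the theorem, and Sec. 5 applies it to LipschitzNorm. All proofs are in the supplementary material, where Sec. A.1 contains the entire proof of the main theorem.

## 2. Related Work

**Attention and Lipschitz Continuity:** The assumptions and normalizations studied here are due to Dasoulas et al. (2021). We keep their entrywise bound on the weights and their use of the quotient rule. Their index computation also arrives at the centered vectors that we use, and they apply Jensen's inequality to that part of the derivative. Kim et al. (2021) identified a covariance matrix in the Jacobian of dot-product attention. Castin et al. (2024) used the centered form of this Jacobian, with variance estimates, to obtain bounds on bounded sets. The idea of controlling attention by a variance belongs to these works. Differentiating the equation that defines a mean is also classical: it is how influence functions of M-estimators are computed (Huber, 1981).

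**Sensitivity of the Softmax:** Edelman et al. (2022) use the fact that the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The sharp constant is $1$. It follows from the comparison of total variation with Hilbert's metric (Cohen and Fausti, 2023), and has direct proofs by maximization over sign vectors (Emadi, 2026, Theorem 3.2) and by Popoviciu's inequality (Lee, 2026, Theorem A.1).

We know of no later proof of the theorem of Dasoulas et al., but one can be assembled by inserting this sharp estimate into their argument, and it also gives the coefficient $2$. That route computes the softmax Jacobian, bounds its operator norm, transfers the bound from the weights to the outputs, and separately bounds the norm of the weight matrix. Our contribution is a direct argument that makes these four steps unnecessary.

## 3. Notations and Definitions

### 3.1. Basic Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $X$ with columns $x_1,\dots,x_n$ and a score matrix $B\in\mathbb R^{m\times n}$, let

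$$
R(X)=\max_j|x_j|,\qquad \|B\|_\infty=\max_{i,j}|B_{ij}|,\qquad \|B\|_{(2,\infty)}=\Big(\sum_i\max_j B_{ij}^2\Big)^{1/2}.
$$

Dasoulas et al. denote $R(X)$ by $\|X^\top\|_{(\infty,2)}$. The $(2,\infty)$-norm is the one that appears in the proof of their Lemma 1.

The derivative of $f$ at $X$ is $\mathbf Df_X$. Its operator norm from the Frobenius norm to the $(2,\infty)$-norm is $\|\mathbf Df_X\|_{F,(2,\infty)}$. For scalar $f$, we write $\|\mathbf Df_X\|_{F,1}$ for the Frobenius norm of the gradient.

### 3.2. Lipschitz Continuity

Let $L_F(f)$ be the Lipschitz constant of $f$ when both spaces carry the Frobenius norm. The *mean value inequality* says that a map between Euclidean spaces is $L$-Lipschitz in either of two cases:

- it is differentiable everywhere, with derivative of operator norm at most $L$;
- it is locally Lipschitz, with derivative of operator norm at most $L$ almost everywhere.

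In the second case the derivative exists almost everywhere by Rademacher's theorem (Federer, 1969, Theorem 3.1.6), and mollification reduces the claim to the first case.

We call a collection of maps *regular* if all of them are differentiable everywhere, or all of them are locally Lipschitz. In the latter case, assumptions on derivatives are only required almost everywhere. The first case is the literal setting of the original theorem. The second is needed for its applications, which involve maxima.

### 3.3. Attention Models

Given a score function $g:\mathbb R^{d\times n}\to\mathbb R^{m\times n}$, the layer $\mathrm{Att}(X)=X\,\mathrm{softmax}(g(X))^\top$ has columns

$$
y_i=\sum_{j=1}^n p_{ij}x_j,\qquad p_{ij}=\frac{e^{g_{ij}}}{\sum_k e^{g_{ik}}},\qquad 1\le i\le m,
$$

where $g_{ij}=g(X)_{ij}$. We consider normalized scores $g=\tilde g/c$, with $c:\mathbb R^{d\times n}\to[0,\infty)$. Wherever the denominator vanishes, the scores are defined to be $0$.

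## 4. The Lipschitz Constant of Normalized Attention

**The Balance Equation:** The output $y_i$ is the point at which the weighted inputs balance:

$$
\sum_j e^{g_{ij}}(x_j-y_i)=0. \tag{4.1}
$$

The denominator of the softmax does not appear here. Differentiating Eq. (4.1) expresses the motion of $y_i$ as an average, and leads directly to the main theorem.

**Theorem 1.** *Let $\alpha\ge0$, and let $\tilde g,c$ be regular. Suppose that on $\mathbb R^{d\times n}$:*

1. $\|\tilde g(X)\|_\infty\le\alpha\,c(X)$,
2. $R(X)\,\|\mathbf D\tilde g_X\|_{F,(2,\infty)}\le\alpha\,c(X)$,
3. $R(X)\,\|\mathbf Dc_X\|_{F,1}\,\|\tilde g(X)\|_{(2,\infty)}\le\alpha\,c(X)^2$.

*Then the attention layer with scores $g=\tilde g/c$ satisfies*

$$
L_F(\mathrm{Att})\le e^\alpha\sqrt{\frac mn}+2\alpha .
$$

These are the assumptions of Theorem 2 of Dasoulas et al. (2021). Since $2<\sqrt8$, that theorem follows.

**Spread of the Inputs:** The proof of their Lemma 1 bounds each $|x_j-y_i|^2$ by $2R(X)^2$. This fails for the inputs $1,-1$ with weights $\frac14,\frac34$: the mean is $-\frac12$, and the first squared distance is $\frac94$. The valid general bound is $4R(X)^2$, which leads to $4\alpha$ and falls short of the stated theorem. However, only the *average* of these squared distances is needed. That average is a variance, so it is at most $R(X)^2$.

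**Optimality of the Coefficient:** The next result plays no part in the proof of Theorem 1. By letting $n\to\infty$, it shows that $2$ cannot be replaced by a smaller universal constant.

**Proposition 1.** *Let $\alpha>0$, $m=d=1$, and let $n$ be even. The supremum of $L_F(\mathrm{Att})$ over the pairs $\tilde g,c$ allowed in Theorem 1 is at least $2\alpha$.*

## 5. Application to LipschitzNorm

We now recover the bounds for the three normalizations of Dasoulas et al. (2021).

**Lipschitz Scores:** The following statement is their Theorem 3, with $2$ in place of $\sqrt8$.

**Theorem 2.** *Let $\alpha\ge0$, and let $\tilde g$ be $L$-Lipschitz from the Frobenius norm to the $(2,\infty)$-norm. The scores*

$$
g(X)=\frac{\alpha\,\tilde g(X)}{\max\{\|\tilde g(X)\|_{(2,\infty)},\;L\,R(X)\}}
$$

*give $L_F(\mathrm{Att})\le e^\alpha\sqrt{m/n}+2\alpha$.*

**Linear Scores:** Here the query matrix $Q\in\mathbb R^{d\times m}$ is fixed.

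**Corollary 1.** *The scores $g(X)=Q^\top X/(\|Q\|_F\,R(X))$ give $L_F(\mathrm{Att})\le e\sqrt{m/n}+2$.*

**Transformer Scores:** Here $m=n$, the input $X=(Q\,\|\,K\,\|\,V)$ stacks three matrices of size $d\times n$, and $\mathrm{Att}(X)=V\,\mathrm{softmax}(g(X))^\top$. Put $u=\|Q\|_F$, $v=R(K)$ and $w=R(V)$.

**Corollary 2.** *The scores $g(X)=Q^\top K/\max\{uv,uw,vw\}$ give $L_F(\mathrm{Att})\le e+2\sqrt2$.*

This is about $5.55$, compared with $e^{\sqrt3}+2\sqrt6\approx10.55$ in their Corollary 2.

## 6. Conclusion

The Lipschitz bound for normalized attention follows from the balance equation, one application of Jensen's inequality, and the fact that a variance is at most a second moment. This argument shortens the original proof, repairs it, and gives the optimal coefficient of $\alpha$. We make no claim of optimality for the factor $e^\alpha$ or for the constants in Sec. 5.

---

# Supplementary material

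## A. Proofs

### A.1. Proof of Theorem 1

Suppose first that $c>0$ everywhere, so that $\mathrm{Att}$ inherits the regularity of $\tilde g$ and $c$. Fix a point $X$ where their derivatives exist and the assumptions hold, and put $R=R(X)$. Let a dot denote the derivative at $X$ in a direction $H=(h_1,\dots,h_n)$ with $\|H\|_F=1$.

Differentiate $\sum_j e^{g_{ij}}(x_j-y_i)=0$ and divide by $\sum_j e^{g_{ij}}$:

$$
\dot y_i=\sum_j p_{ij}\big[h_j+\dot g_{ij}(x_j-y_i)\big]. \tag{A.1}
$$

Assumption 1 and the variance identity give, respectively,

$$
p_{ij}\le\frac{e^{\alpha}}{ne^{-\alpha}},\qquad \sum_j p_{ij}|x_j-y_i|^2=\sum_j p_{ij}|x_j|^2-|y_i|^2\le R^2. \tag{A.2}
$$

Apply Jensen's inequality for $|\cdot|^2$ to Eq. (A.1), then the triangle inequality in $\ell_2$ with weights $p_{ij}$, and then Eq. (A.2):

$$
\begin{aligned}
\Big(\sum_i|\dot y_i|^2\Big)^{1/2}
&\le\Big(\sum_{i,j}p_{ij}|h_j|^2\Big)^{1/2}+\Big(\sum_{i,j}p_{ij}\,\dot g_{ij}^2\,|x_j-y_i|^2\Big)^{1/2}\\
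&\le e^\alpha\sqrt{\frac mn}+R\,\|\dot g\|_{(2,\infty)}.
\end{aligned}
$$

Since $\dot g=\dot{\tilde g}/c-\dot c\,\tilde g/c^2$, assumptions 2 and 3 bound the last term by $\alpha+\alpha$. The mean value inequality gives the theorem.

If $c$ has zeros, apply this result to $c+\varepsilon$ with $\varepsilon>0$, which still satisfies the assumptions. By assumption 1, $\tilde g$ vanishes wherever $c$ does. The layers therefore converge pointwise to $\mathrm{Att}$ as $\varepsilon\to0$, and the Lipschitz bound passes to the limit. ∎

**Remark 1.** The same proof gives two variants.

(a) Let $\mathrm{Att}(X)=V(X)\,\mathrm{softmax}(g(X))^\top$, where $L_F(V)\le1$ and $V,\tilde g,c$ are regular. The theorem holds with $R(V(X))$ in place of $R(X)$. Indeed, replace $x_j$ and $h_j$ by the columns of $V$ and $\dot V$, and use $\|\dot V\|_F\le1$.

(b) If assumption 1 holds with a smaller constant $\alpha_0\ge0$, then $e^\alpha$ improves to $e^{\alpha_0}$, because this factor comes only from the bound on $p_{ij}$.

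### A.2. Proof of Proposition 1

Choose a row vector $\sigma\in\{-1,1\}^n$ whose entries sum to zero. For $0<\varepsilon\le1/3$, put $\kappa=2\alpha/(1+\varepsilon)$ and

$$
\phi(X)=\kappa\big(\varepsilon+\min\{\|X-\sigma\|_F,\varepsilon\}\big),\qquad \tilde g=\phi^{1/2}\sigma,\qquad c=\phi^{-1/2}.
$$

We have $\kappa\varepsilon\le\phi\le2\kappa\varepsilon\le\alpha$, so $\tilde g$ and $c$ are Lipschitz and assumption 1 holds. Assumptions 2 and 3 both reduce to $R(X)\|\nabla\phi(X)\|_F\le2\alpha$. This holds almost everywhere: the gradient vanishes outside the ball $\|X-\sigma\|_F\le\varepsilon$, while inside it the gradient has norm $\kappa$ and $R(X)\le1+\varepsilon$.

The normalized scores are $g=\phi\sigma$. Along the unit-speed segment $X_t=(1+t/\sqrt n)\sigma$, with $0\le t\le\varepsilon$, we obtain

$$
\mathrm{Att}(X_t)=\Big(1+\frac t{\sqrt n}\Big)\tanh\big(\kappa(\varepsilon+t)\big).
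$$

The right derivative at $t=0$ is at least $\kappa/\cosh^2(\kappa\varepsilon)$, which tends to $2\alpha$ as $\varepsilon\to0$. ∎

### A.3. Proof of Theorem 2

Let $c(X)=\max\{\|\tilde g(X)\|_{(2,\infty)},L\,R(X)\}$. The norm $R$ is at most the Frobenius norm, so $c$ is a maximum of two $L$-Lipschitz functions. The derivatives of $\tilde g$ and $c$ thus have norm at most $L$ almost everywhere. The three assumptions of Theorem 1 for the pair $(\alpha\tilde g,c)$ now follow from

$$
\|\tilde g\|_\infty\le\|\tilde g\|_{(2,\infty)}\le c,\qquad L\,R\le c,\qquad L\,R\,\|\tilde g\|_{(2,\infty)}\le c^2. \qquad ∎
$$

### A.4. Proof of Corollary 1

For matrices $A,B$ with columns $a_i,b_j$, the Cauchy–Schwarz inequality gives $\max_j|a_i^\top b_j|\le|a_i|\,R(B)$. Hence

$$
\|A^\top B\|_{(2,\infty)}\le\|A\|_F\,R(B)\le\|A\|_F\|B\|_F. \tag{A.3}
$$

Theorem 2 therefore applies to $\tilde g(X)=Q^\top X$ with $L=\|Q\|_F$ and $\alpha=1$. By Eq. (A.3), its denominator equals $\|Q\|_F\,R(X)$. ∎

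### A.5. Proof of Corollary 2

We use Remark 1 with the projection $X\mapsto V$ and the locally Lipschitz maps $\tilde g=Q^\top K$ and $c=\max\{uv,uw,vw\}$. By Eq. (A.3),

$$
\|\tilde g\|_\infty\le\|\tilde g\|_{(2,\infty)}\le uv\le c,
$$

so assumption 1 holds with $\alpha_0=1$.

Let $H=(H_Q\,\|\,H_K\,\|\,H_V)$ have Frobenius norm $1$. Applying Eq. (A.3) to $\dot{\tilde g}=H_Q^\top K+Q^\top H_K$ gives

$$
w\,\|\dot{\tilde g}\|_{(2,\infty)}\le vw\,\|H_Q\|_F+uw\,\|H_K\|_F\le\sqrt2\,c.
$$

Finally, put $M=\max\{u,v,w\}$. When $X$ moves to $X+tH$, the numbers $u,v,w$ change by at most $|t|\|H_Q\|_F$, $|t|\|H_K\|_F$ and $|t|\|H_V\|_F$, respectively. Each of their pairwise products then changes by at most $\sqrt2M|t|+t^2$, and so does $c$. Wherever $\dot c$ exists, it follows that

$$
w\,|\dot c|\,\|\tilde g\|_{(2,\infty)}\le\sqrt2\,Muvw\le\sqrt2\,c^2,
$$

because $Muvw$ is the product of two of the numbers $uv,uw,vw$. Assumptions 2 and 3 thus hold with $\alpha=\sqrt2$. Since $m=n$, the bound is $e+2\sqrt2$. ∎
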